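# The Simplest Curve in a Confidence Band for a Regression Curve or Its Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many sign changes, local extrema or inflection points must a curve have in order to stay inside a local polynomial confidence band? We answer this question for bands between the pointwise and the simultaneous ones. For these bands the critical value tends to infinity, and so does the nominal number $2t_n$ of places where the band misses the true curve. We assume the usual uniform Gaussian approximation of the estimator. If the corresponding derivative of the true curve is negligible, the three minimal numbers are asymptotic to $t_n$, $(\pi/2)t_n$ and $(\pi^3/16)t_n$. The constants do not depend on the kernel, the design or the model. For sufficiently undersmoothed bands, the last result holds for every twice continuously differentiable regression curve. We also find the number of extrema when the slope of the true curve is of critical size. For a constant curve and nearly simultaneous bands, we find the number of extrema forced by the bands for the curve and for its derivative together. The proofs rest on an exactly solvable taut string between two Poisson processes.

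**Key Words:** Confidence band; Derivative estimation; Inflection point; Local polynomial estimation; Number of modes; Poisson process; Taut string.

**AMS subject classifications.** Primary 62G15; secondary 60G55, 60G70, 62G20.

## 1 Introduction

Claeskens and Van Keilegom (2003), referred to below as CV, extend the method of Bickel and Rosenblatt (1973) to local polynomial likelihood estimation. From one local fit they obtain a confidence band for the regression curve $\theta$ and a band for each of its first $p$ derivatives. Such bands are meant to be read for shape: a bump is taken seriously if every curve in the band has one. We ask how many bumps and bends the simplest curve in a band has when they are caused by noise alone. Since CV provide several bands, the same feature can be counted in several ways, and also from two bands at once.

Minimizing the number of modes over a confidence region goes back to Hartigan and Hartigan (1985) and Donoho (1988). Davies and Kovac (2001) and Davies, Kovac and Meise (2009) develop the idea for regression. Chaudhuri and Marron (1999) read modes from bands for the derivative, and Fang (2021) tests a given shape by the uniform distance to it. This work is calibrated so that, with high probability, no spurious feature is reported. Many bands drawn in practice are narrower, pointwise bands in particular, and this guarantee does not apply to them. Mammen, Marron and Fisher (1992) count the modes of a kernel estimator itself, which corresponds to a band of width zero.

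We treat the whole range between pointwise and simultaneous bands. Let the critical value tend to infinity, and suppose that the nominal number $2t_n$ of places where the band misses the truth does so too. Under the Gaussian approximation used by CV, and if the relevant derivative of the truth is negligible, the smallest numbers of sign changes, extrema and inflection points of a curve in the band are asymptotic to
$$
t_n,\qquad \frac{\pi}{2}\,t_n,\qquad \frac{\pi^3}{16}\,t_n .
$$
If the slope of the truth is of critical size, $\pi/2$ is replaced by an explicit Bessel integral. If $\theta$ is constant, and the bands for $\theta$ and $\theta'$ are nearly simultaneous and have the same $t_n$, then the two bands together force $\{1+2\pi/(3\sqrt3)\}t_n$ extrema.

The first constant is elementary. The second has a precursor in fatigue analysis, where the extrema that survive in a tube around a function are counted as rainflow cycles. Johannesson and Thomas (2001) give the limiting intensity of cycles between two extreme levels. The value $\pi/2$ can be obtained by integrating their formula, and we do not claim it as new. To our knowledge the law for inflection points, the law for sloping curves and the law for two bands are new.

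Our main tool is the taut string, whose ability to minimize numbers of features is well known (Davies and Kovac, 2001). For tubes around Brownian motion, the surviving extrema were studied by Neveu and Pitman (1989), and the string by Lifshits and Setterqvist (2015) and Schertzer (2018). A wide tube around a smooth process behaves differently, because it constrains the string only at isolated places. In the limit these places form two Poisson processes. The edges of the string can then be recognized locally, and their intensity can be integrated in closed form.

Section 2 introduces the limiting object and states the main theorem. Section 3 compares the bands for different derivatives, and treats sloping curves and pairs of bands. The conditions and all proofs are in Section 4.

## 2 Main Results for a Single Band

### 2.1 Bands and Counts

We use the setting of CV on the interval $[0,1]$. Let $\hat\theta^{(j)}=j!\,\hat\theta_j$ be the local polynomial estimator of $\theta^{(j)}$, with degree $p\ge j$, kernel $K$ and bandwidth $h=h_n$. Let $\hat\sigma_j(x)$ be its standard error. This estimates the asymptotic standard deviation
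$$\sigma_j(x)=(nh^{2j+1})^{-1/2}s_j(x).$$
The band with critical value $u$ is
$$
B_j(u)=\{\vartheta:\ |\vartheta(x)-\hat\theta^{(j)}(x)|\le u\,\hat\sigma_j(x)\ \text{ for all }x\in[0,1]\}.
$$

Write $S(f)$ for the number of sign changes of a continuous function $f$, zeros being ignored. For $k=0,1,2$ define
$$
N_{jk}(u)=\min\{S(\vartheta^{(k)}):\ \vartheta\in B_j(u)\cap C^k[0,1]\}.
$$
These are the smallest numbers of sign changes, local extrema and inflection points of a curve in the band.

Let $K_{jp}$ be the equivalent kernel, that is, the product of $K$ and a polynomial of degree at most $p$ such that $\int y^iK_{jp}(y)\,dy=1\{i=j\}$ for $0\le i\le p$. Put
$$
C_j=\frac{\int (K_{jp}')^2}{\int K_{jp}^2},\qquad
\mu_j(u)=\frac{C_j^{1/2}}{2\pi}e^{-u^2/2},\qquad t_{jn}(u)=\frac{\mu_j(u)}{h}.
$$
In the Gaussian approximation, $t_{jn}(u)$ is the expected number of times that $\theta^{(j)}$ leaves the band on a given side. The simultaneous bands of CV have $t_{jn}\to-\frac12\log(1-\alpha)$. For a pointwise band, $t_{jn}$ is of order $1/h$.

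### 2.2 The Poisson Corridor

The *corridor* consists of two independent Poisson processes in the plane. The *floor points* have intensity $e^{-y}\,dv\,dy$, and the *ceiling points* have intensity $e^{y}\,dv\,dy$.

A floor point $(v,y)$ *blocks* a function $f$ if $f(v)<y$, and a ceiling point blocks $f$ if $f(v)>y$. The function *passes* if no point blocks it. It passes *strictly* if, in addition, its graph contains none of the points. Along a fixed continuous $f$, the blocking floor and ceiling points form Poisson processes with rates $e^{-f(v)}$ and $e^{f(v)}$.

A *taut string* is a piecewise linear function that passes, has concave kinks only at floor points, and has convex kinks only at ceiling points. An edge that joins a floor point and a ceiling point is an *inflection edge*.

**Lemma 2.1** *Fix $b\in\mathbb R$. Almost surely there is a taut string $\tau$ on $\mathbb R$ with the following properties.*

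*(i) The function $\tau(v)-bv$ has a local extremum at a point $P$ of the corridor if and only if, on both sides of $P$, the nearest point that blocks the line of slope $b$ through $P$ is of the kind opposite to $P$.*

*(ii) A floor point and a ceiling point are the ends of an edge of $\tau$ if and only if the line through them is not blocked between them, and the nearest blocking point beyond each end is of the kind opposite to that end.*

Let $\mathsf K_1$ denote the modified Bessel function of the second kind and order one.

**Lemma 2.2** *The expected number of local extrema of $\tau(v)-bv$ per unit length is*
$$
\kappa_1(b)=\int_0^\infty\frac{r\,\mathsf K_1(r)}{\sqrt{1+b^2r^2/16}}\,dr ,
$$
*and $\kappa_1(0)=\pi/2$. The expected number of inflection edges per unit length is $\pi^3/16$.*

### 2.3 The Number of Forced Features

Put
$$\kappa_0=1,\qquad \kappa_1=\pi/2\approx1.571,\qquad \kappa_2=\pi^3/16\approx1.938 .$$
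Conditions (K) and (G) below are stated in Section 4. The second is the uniform Gaussian approximation of the estimator.

**Theorem 2.1** *Assume (K) and (G), and let $k\in\{0,1,2\}$ and $\theta^{(j)}\in C^k[0,1]$. Let $u_n\to\infty$ and $t_n=t_{jn}(u_n)\to\infty$. Suppose that*
$$
\theta^{(j+k)}\equiv0\qquad\text{or}\qquad u_n(nh^{2j+1})^{1/2}=o(t_n^k).\tag{2.1}
$$
*Then $N_{jk}(u_n)/t_n\to\kappa_k$ in probability.*

Thus each place where the band misses the truth forces, on average, $1/2$ of a sign change, $\pi/4$ of an extremum and $\pi^3/32$ of an inflection point. The function $s_j$, which carries the design density and the Fisher information, does not appear in the limit.

The theorem also describes pointwise bands with a small error level.

**Corollary 2.1** *Assume (K) and (G), and let $k\in\{0,1,2\}$ and $\theta^{(j)}\in C^k[0,1]$. If $\theta^{(j+k)}\equiv0$ or $nh^{2(j+k)+1}\to0$, then for every $\eta>0$,*
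$$
\lim_{u\to\infty}\limsup_{n\to\infty}P\big(|N_{jk}(u)/t_{jn}(u)-\kappa_k|>\eta\big)=0 .
$$

For $j=0$ and $k=2$ the condition is $nh^5\to0$. This is the undersmoothing ordinarily used for local linear bands, and it places no restriction on the shape of $\theta$.

These statements are asymptotic, and we give no rate of convergence. Our method does not cover $k\ge3$.

## 3 Applications and Extensions

### 3.1 Three Ways of Counting Inflection Points

An inflection point of $\theta$ is an extremum of $\theta'$ and a sign change of $\theta''$. A local fit of degree $p\ge2$ therefore offers three counts.

**Corollary 3.1** *Assume (K), and (G) for $j=0,1,2$. Let $\theta\in C^2[0,1]$ be arbitrary. If $u_n\to\infty$ and $nh^5u_n^2e^{2u_n^2}\to0$, then in probability*
$$
2\pi h\,e^{u_n^2/2}\,\big(N_{02}(u_n),\,N_{11}(u_n),\,N_{20}(u_n)\big)\to
\Big(\frac{\pi^3}{16}C_0^{1/2},\ \frac{\pi}{2}C_1^{1/2},\ C_2^{1/2}\Big).
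$$

Relative to the number of places where it misses the truth, the band for the curve thus forces almost twice as many inflection points as the band for the second derivative.

### 3.2 Sloping Curves

For $k=1$ we can also describe the boundary of condition (2.1).

**Theorem 3.1** *Assume (K) and (G), and let $\theta^{(j)}\in C^1[0,1]$. Let $u_n\to\infty$, $t_n=t_{jn}(u_n)\to\infty$ and $u_n(nh^{2j+1})^{1/2}/t_n\to c\in[0,\infty)$. Then in probability*
$$
\frac{N_{j1}(u_n)}{t_n}\to\int_0^1\kappa_1\Big(\frac{c\,\theta^{(j+1)}(x)}{s_j(x)}\Big)\,dx .
$$

The function $\kappa_1(b)$ is even and continuous, and it decreases strictly to zero as $|b|$ grows. In this regime a flat curve therefore gives rise to the largest number of spurious extrema.

### 3.3 Two Bands Together

Let $p\ge1$. Define
$$
N^*(u_0,u_1)=\min\{S(\vartheta'):\ \vartheta\in C^1[0,1],\ \vartheta\in B_0(u_0),\ \vartheta'\in B_1(u_1)\},
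$$
with $\min\emptyset=\infty$.

**Theorem 3.2** *Assume (K), and (G) for $j=0,1$ with the same Wiener process. Let $\theta$ be constant. Suppose that $t_n=t_{0n}(u_{0n})\to\infty$, that $\log t_n=o(\log(1/h))$, and that $t_{1n}(u_{1n})/t_n\to w\in(0,\infty)$. Then in probability*
$$
\frac{N^*(u_{0n},u_{1n})}{t_n}\to\kappa^*(w)=w+\int_0^\infty\frac{dr}{r^2+wr+1}.
$$

Taken separately, the two bands force $(\pi/2)t_n$ and $wt_n$ extrema. The joint constant lies strictly between the larger of $\pi/2$ and $w$ and their sum. For $w=1$ it equals $1+2\pi/(3\sqrt3)\approx2.209$.

## 4 Regularity conditions and proofs

**Conditions**

**(K)** The kernel $K$ is a symmetric probability density supported on $[-1,1]$. It is continuously differentiable on this interval, and $K(\pm1)=0$. Further, $h\to0$ and $nh\to\infty$.

**(G)** The function $s_j$ is positive and Lipschitz on $[0,1]$. On a suitable probability space there is, for each $n$, a two-sided Wiener process $W$ such that, with $\xi_j(z)=\|K_{jp}\|_2^{-1}\int K_{jp}(y-z)\,dW(y)$,
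$$
\sup_x\Big|\frac{\hat\theta^{(j)}(x)-\theta^{(j)}(x)}{\sigma_j(x)}-\xi_j(x/h)\Big|=o_P\big(\{\log(1/h)\}^{-1/2}\big),
$$
$$
\sup_x\Big|\frac{\hat\sigma_j(x)}{\sigma_j(x)}-1\Big|=o_P\big(1/\log(1/h)\big).
$$

Condition (G) is the approximation behind Theorem 2.2 of CV. They derive it in their Corollary 2.1 and Lemmas 2.1–2.5, under their conditions (H) and (R0)–(R3). We use no other property of the estimator.

We need three facts about the processes $\xi_j$. They are stationary and continuous, with covariance $1-C_jz^2/2+o(z^2)$ near zero, and stretches at distance at least 2 are independent.

First, by Rice's formula, the expected number of solutions of $\xi_j=a$ per unit length is $2\mu_j(a)$. Second, by Pickands' theorem, for fixed $L>0$,
$$
P\big(\max_{[0,L]}\xi_j>a\big)\sim L\mu_j(a),\qquad a\to\infty.\tag{4.1}
$$
See Leadbetter, Lindgren and Rootzén (1983, Chapter 7 and Theorem 12.2.9).

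Third, let $\zeta\ne\zeta'$ be two of the processes $\pm\xi_j$, or two of $\pm\xi_0,\pm\xi_1$. Their cross-correlation is bounded above by some $\bar r\in[0,1)$. Indeed, it is continuous and vanishes beyond lag 2, and a value of one would make one of the signed kernels a positive multiple of a translate of the other. This is impossible because the supports are compact, $\int K_{0p}=1$ and $\int K_{1p}=0$. The Borell–TIS inequality (Adler and Taylor, 2007, Theorem 2.1.1), applied to $\zeta(z)+\zeta'(z')$, now gives
$$
P\big(\max_{[0,L]}\zeta>a,\ \max_{[0,L]}\zeta'>a'\big)\le\exp\{-(1+o(1))a^2/(1+\bar r)\},\qquad a\sim a'\to\infty.\tag{4.2}
$$

**Proof of Lemma 2.1.** Almost surely, the points have distinct abscissae, no three are collinear, and no two lie on a line of slope $b$. Every line through two points, or through one point with slope $b$, is blocked on both sides.

On a bounded interval there is an $H>0$ such that all floor points lie below $H$ and all ceiling points lie above $-H$. Only finitely many points there have $|y|\le H$. Take the shortest graph that has height zero at both ends and is blocked by none of these finitely many points. It stays in $[-H,H]$, since truncation would otherwise shorten it. Hence it passes. A kink of the wrong kind could be removed by a local shortcut, so this graph is a taut string.

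Two taut strings with the same end points coincide. Otherwise, after relabelling, $\tau_1-\tau_2$ has a positive maximum. At the rightmost maximizer, $\tau_1$ has a concave kink or $\tau_2$ has a convex kink. The corresponding point would block the other string.

The same argument gives a maximum principle. If the line $\ell$ is not blocked on $(v,v')$ and $\tau$ is taut, then
$$
\tau-\ell\le0\ \text{at }v\text{ and }v'\quad\Longrightarrow\quad \tau-\ell\le0\ \text{on }[v,v'],\tag{4.3}
$$
and likewise with both inequalities reversed.

Call a floor point a *summit* if the horizontal line through it is first blocked, on both sides, by ceiling points. By (4.3), the string of any interval that contains these two ceiling points goes through the summit. Summits have positive intensity, so by ergodicity they occur arbitrarily far out in both directions. Between two summits, the strings of all large intervals coincide. This defines $\tau$ on $\mathbb R$.

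(i) Let $P$ be a floor point and let $\ell$ be the line of slope $b$ through it. If the nearest blocking points on both sides are ceiling points, then $\tau-\ell<0$ at both. By (4.3), $\tau-\ell\le0$ between them. Since $\tau-\ell\ge0$ at $P$, there is a local maximum at $P$.

Conversely, let $\tau-\ell$ have a local maximum at $P$. It is strict, because no edge has slope $b$. If the nearest blocking point on one side were a floor point, then $\tau-\ell$ would be positive there. By (4.3) it would be nonnegative between that point and $P$, a contradiction. Ceiling points are treated symmetrically.

(ii) Let the floor point be at $v_1$ and the ceiling point at $v_2>v_1$; the other order is symmetric. Let $\ell$ be the line through them. Suppose they are the ends of an edge. Then $\ell$ is not blocked between them, $\tau<\ell$ just left of $v_1$, and $\tau>\ell$ just right of $v_2$. The argument in (i) shows that the nearest blocking points have the stated kinds.

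Conversely, suppose the stated conditions hold, and let the nearest blocking points be at $v_0<v_1$ and $v_3>v_2$. By (4.3), $\tau\le\ell$ on $[v_0,v_2]$ and $\tau\ge\ell$ on $[v_1,v_3]$. So $\tau=\ell$ on $[v_1,v_2]$. This segment is an edge, since no three points are collinear. □

**Proof of Lemma 2.2.** We apply Lemma 2.1 and the Mecke formula (Last and Penrose, 2017, Chapter 4). A line $\ell$ is unblocked on an interval with probability $\exp(-2\int\cosh\ell)$.

*Extrema.* Consider a floor point whose line $\ell$ of slope $b$ is first blocked by ceiling points on both sides. Let $\lambda$ be the horizontal distance between these two points. Let $m$ be the value of $\ell$ at their midpoint, and $q$ the position of the floor point relative to that midpoint. The three rates multiply to $e^{2m}e^{-m-bq}$. Put
$$\Lambda=\int_{-\lambda/2}^{\lambda/2}e^{-bq}\,dq=\frac{2\sinh(b\lambda/2)}{b},$$
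with $\Lambda=\lambda$ if $b=0$. Then $\int\cosh\ell=\Lambda\cosh m$, and the intensity of maxima is
$$
\int_0^\infty\!\!\int_{\mathbb R}\Lambda\, e^{m}e^{-2\Lambda\cosh m}\,dm\,d\lambda=\int_0^\infty2\Lambda\,\mathsf K_1(2\Lambda)\,d\lambda .
$$
Minima have the same intensity. The substitution $r=2\Lambda$, for which $dr=2(1+b^2r^2/16)^{1/2}d\lambda$, gives $\kappa_1(b)$. Finally, $\int_0^\infty r\,\mathsf K_1(r)\,dr=\pi/2$.

*Inflection edges.* Consider edges from a floor point to a ceiling point, with $v_0<v_1<v_2<v_3$ as in the previous proof. The integrand in the Mecke formula is
$$
\exp\Big\{\ell(v_0)-\ell(v_1)+\ell(v_2)-\ell(v_3)-2\int_{v_0}^{v_3}\cosh\ell\Big\}.
$$
Put $\lambda=v_3-v_0$ and $\omega=(v_2-v_1)/\lambda$. Let $\ell$ have slope $2a/\lambda$, and value $m$ at the midpoint of $[v_0,v_3]$. The exponent is then
$$-2a(1-\omega)-2\lambda\cosh m\,\frac{\sinh a}{a}.$$
The heights of the two end points contribute $\lambda\omega\cdot(2/\lambda)\,dm\,da$. Their positions contribute $\lambda^2(1-\omega)\,d\omega$. Hence the intensity is
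$$
\int_{\mathbb R}\!\int_{\mathbb R}\Big(\int_0^\infty2\lambda^2e^{-2\lambda\cosh m\,\sinh a/a}\,d\lambda\Big)\Big(\int_0^1\omega(1-\omega)e^{-2a(1-\omega)}\,d\omega\Big)dm\,da .
$$
The two inner integrals equal
$$
\frac{a^3}{2\cosh^3m\,\sinh^3a}\qquad\text{and}\qquad e^{-a}\,\frac{a\cosh a-\sinh a}{2a^3}.
$$
We use $\int_{\mathbb R}\cosh^{-3}m\,dm=\pi/2$, combine $a$ with $-a$, and integrate by parts. This gives
$$
\frac\pi4\int_0^\infty\frac{\cosh a\,(a\cosh a-\sinh a)}{\sinh^3a}\,da
=\frac\pi8\int_0^\infty\frac{a}{\sinh a}\,da=\frac{\pi^3}{32}.
$$
Edges from a ceiling point to a floor point have the same intensity. □

The proofs of the theorems need two further lemmas.

**Lemma 4.1** *Let $F<G$ be continuous on two adjacent closed intervals, and let $k\le2$. Suppose that $f_1$ and $f_2$ are $C^k$ functions, one on each interval, that lie strictly between $F$ and $G$. Then some $C^k$ function $f$ on the union lies strictly between $F$ and $G$ and satisfies $S(f^{(k)})\le S(f_1^{(k)})+S(f_2^{(k)})+5$.*

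**Proof.** Within distance $\eta$ of the junction, use the Hermite polynomial of degree at most $2k+1$ that matches the values and the first $k$ derivatives of $f_1$ and $f_2$. As $\eta\to0$, this polynomial, rescaled to a fixed interval, converges uniformly to a monotone transition between the values of $f_1$ and $f_2$ at the junction. It therefore lies between $F$ and $G$ for small $\eta$. Its $k$th derivative has at most $k+1$ sign changes, and the two seams add at most two. □

**Lemma 4.2** *For one index $j$, or for $j=0$ and $j=1$, let $u_j\to\infty$ and $\mu_j(u_j)/\nu\to w_j\in(0,\infty)$, where $\nu=\nu_n$. Fix $T>0$.*

*(i) The processes $u_j\{\pm\xi_j(v/\nu)-u_j\}$, $0\le v\le T$, can be realized on one probability space together with independent Poisson processes $\Pi_j^\pm$ of intensity $w_je^{-y}\,dv\,dy$, so that the following holds almost surely. On every dyadic subinterval of $[0,T]$, the maximum of each process converges to the greatest height of the corresponding $\Pi_j^\pm$.*

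*(ii) Let $R$ be the number of $v\in[0,T]$ with $|\xi_j(v/\nu)|\in\{u_j-1/u_j,\,2u_j,\,3u_j,\ldots\}$. Then $R$ is uniformly integrable.*

**Proof.** (i) Take finitely many intervals with disjoint interiors, and a level $y$ for each interval and each process. On the scale $z=v/\nu$, cut the intervals into stretches of length $L$, separated by gaps of length 2. The stretches are independent.

By (4.1) and (4.2), a stretch contains an exceedance of one of its levels with probability $(1+o(1))L\nu\sum w_je^{-y}$, where the sum runs over the processes. The probability of an exceedance in some gap is at most $O(1/L)+o(1)$. Letting $n\to\infty$ and then $L\to\infty$ shows that the maxima converge jointly in law to those of the Poisson processes. The almost sure version follows from the Skorohod representation and the transfer theorem (Kallenberg, 2002, Theorems 4.30 and 6.10).

(ii) Rice's formula gives $ER\to4ew_jT$. Let $R_\infty$ be twice the number of points of $\Pi_j^+$ and $\Pi_j^-$ above height $-1$, so that $ER_\infty=4ew_jT$. Each such point is flanked by small dyadic intervals that contain no such point. Hence (i) gives $\liminf R\ge R_\infty$. It follows that
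$$E|R-R_\infty|=E(R-R_\infty)+2E(R_\infty-R)_+\to0. \qquad\square$$

**Proof of Theorems 2.1 and 3.1.** We drop the indices $j$ and $n$ where possible. Put $\delta=0$ for Theorem 2.1. For Theorem 3.1, where $k=1$, put $\delta=c\,\theta^{(j+1)}/s$. Let $\kappa(b)$ stand for $\kappa_1(b)$ if $k=1$, and for $\kappa_k$ otherwise.

*Step 1: A Gaussian band.* Let $\mathcal G(u)$ be the set of curves $\vartheta$ with
$$|\vartheta(x)-\theta^{(j)}(x)-\sigma(x)\xi(x/h)|<u\sigma(x)\quad\text{for all }x.$$
Since $t\to\infty$, eventually $u^2\le2\log(1/h)$. By (G), for every $\varepsilon>0$,
$$
P\{\mathcal G(u-\varepsilon/u)\subset B(u)\subset\mathcal G(u+\varepsilon/u)\}\to1 .
$$
These changes of $u$ multiply $t$ and $c$ by factors $e^{\pm\varepsilon+o(1)}$. Since $\kappa$ is bounded and continuous, it suffices to prove the theorems for $\mathcal G(u)$. Let $N$ be the count for this band.

*Step 2: Blocks.* Fix $T>0$, and divide $[0,1]$ into $m=\lceil t/T\rceil$ equal blocks. Let $N_i$ be the minimal count when only the $i$th block is considered. By restriction and by Lemma 4.1,
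$$
\sum_iN_i\le N\le\sum_iN_i+5m.\tag{4.4}
$$

Consider a block with left end $x_0$, and put $v=mT(x-x_0)\in[0,T]$. Let $P$ be the Taylor polynomial of $\theta^{(j)}$ at $x_0$ of degree $k-1$, with $P=0$ if $k=0$. With $b=\delta(x_0)$, replace $\vartheta$ by
$$
f(v)=\frac{u}{\sigma(x_0)}\{\vartheta(x)-P(x)\}-bv .
$$
Then $S(\vartheta^{(k)})=S(f^{(k)}+b)$; recall that $b=0$ unless $k=1$. The band condition becomes $F_n<f<G_n$, where
$$
F_n=e_n+\rho_n\,u\{\xi(x/h)-u\},\qquad G_n=e_n+\rho_n\,u\{\xi(x/h)+u\}.
$$
Here $\rho_n=\sigma(x)/\sigma(x_0)=1+O(1/t)$. The Taylor remainder $e_n$ tends to zero by (2.1), or by the definition of $c$. Both statements hold uniformly in $v$ and in the block.

*Step 3: One block.* Take a sequence of blocks with $x_0\to x_*$. We may then replace $b$ by $\delta(x_*)$. Apply Lemma 4.2 with $\nu=mTh\sim\mu(u)$. The points of $\Pi^+$ serve as floor points, and the reflected points of $\Pi^-$ as ceiling points. We extend this corridor independently to the whole line. Almost surely, the following two statements hold.

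**(a)** If a continuous $f$ passes strictly on $[0,T]$, then $F_n<f<G_n$ for large $n$. Indeed, only finitely many points lie within vertical distance one of its graph, so $f$ passes with a positive margin. It then suffices to use a dyadic partition on whose cells $f$ oscillates by less than half this margin.

**(b)** For each floor point $(v,y)$ with $0<v<T$ there are $v_n\to v$ with $F_n(v_n)\to y$. The same holds for ceiling points and $G_n$. This is because the point is the extreme one of its kind in all small dyadic intervals that contain it.

Define $A$ as follows.

- For $k=0$, it is the number of changes of kind in the sequence of points that block the zero function on $(0,T)$.
- For $k=1$, it is the number of local extrema of $\tau(v)+bv$ in $(0,T)$.
- For $k=2$, it is the number of inflection edges contained in $(0,T)$.

The points that block the zero function have total rate 2 and independent, equally likely kinds. Together with Lemma 2.2, this gives
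$$\kappa(b)T-1\le EA\le\kappa(b)T.$$
We claim that almost surely
$$
A-2\le\liminf N_i\le\limsup N_i\le A.\tag{4.5}
$$

For the upper bound, by (a), it suffices to find a strictly passing $f$ with $S(f^{(k)}+b)\le A$. For $k=0$, take a narrow bump of the appropriate sign at each blocking point, and zero elsewhere. For $k=1,2$, raise the floor vertices of $\tau$ slightly and lower its ceiling vertices slightly. The new function passes strictly on $[0,T]$. Its kinks have the same signs as those of $\tau$, and so do its slopes increased by $b$. Now convolve it with a sufficiently narrow smooth density.

For the lower bound, let $f_n$ lie between $F_n$ and $G_n$. We evaluate $f_n$ at the abscissae $v_n$ provided by (b).

For $k=0$, these values are eventually positive at blocking floor points and negative at blocking ceiling points. Hence $S(f_n)\ge A$.

For $k=1$, the function $f_n+bv$ is at least $\tau+bv-o(1)$ at the maxima of $\tau+bv$, and at most $\tau+bv+o(1)$ at its minima. Its $A-1$ successive increments thus alternate in sign, and $S(f_n'+b)\ge A-2$.

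For $k=2$, the inflection edges alternate between ceiling-to-floor and floor-to-ceiling. An edge of the first type has a strictly larger slope than the two neighbouring inflection edges, because only convex kinks lie between it and the preceding one, and only concave kinks between it and the next. Over an edge of the first type, the chord slope of $f_n$ is at least the slope of the edge minus $o(1)$. Over an edge of the second type, it is at most the slope of the edge plus $o(1)$. By the mean value theorem, $f_n'$ is alternately higher and lower at $A$ successive points. Hence $S(f_n'')\ge A-2$. This proves (4.5).

*Step 4: Domination.* By Rice's formula, the event
$$\Omega_n=\Big\{\max_{[0,1/h]}|\xi|\le2\sqrt{\log(1/h)}\Big\}$$
has probability tending to one. Let $R_i$ be the variable of Lemma 4.2(ii) for the $i$th block. We show that, for large $n$,
$$
N_i\le5R_i\quad\text{for all }i,\ \text{on }\Omega_n .\tag{4.6}
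$$
The points counted by $R_i$ cut the block into $R_i+1$ pieces. On a piece where $|\xi|\le u-1/u$, the function $f=0$ lies between $F_n$ and $G_n$. On any other piece, $\xi$ stays within $0.51u$ of a constant $a$. There
$$
|ua-e_n-\rho_nu\xi|\le0.51u^2+o(1)+O\big(u\sqrt{\log(1/h)}/t\big).
$$
The last term is $o(u^2)$. This is clear if $u^2\ge\log(1/h)$, and otherwise $t$ is at least of order $h^{-1/2}$. So the constant $f=ua$ lies between $F_n$ and $G_n$ on that piece. Gluing the corresponding curves $\vartheta$ by Lemma 4.1 gives (4.6).

*Step 5: Summation.* For large $n$, nonadjacent blocks are independent. Consider the arrays $Y_i=\min(N_i,5R_i)$ and, for fixed $Q$, $Y_i'=\min(N_i,Q)$. Both are 1-dependent and uniformly integrable. By truncation and Chebyshev's inequality, their sums differ from their expectations by $o_P(m)$.

For the block that contains a given point $x$, (4.5) and uniform integrability give
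$$\limsup EY_i\le T\kappa(\delta(x)),\qquad \liminf EY_i'\ge E\min(A-2,Q).$$
We integrate over $x$ by Fatou's lemma, let $Q\to\infty$, and use (4.4) and (4.6). With probability tending to one,
$$
\Big|\frac Nt-\int_0^1\kappa(\delta(x))\,dx\Big|\le\frac6T .
$$
Since $T$ is arbitrary, both theorems follow. □

**Proof of Corollary 2.1.** For fixed $u$ we have $t_{jn}(u)\to\infty$, and the ratio $u(nh^{2j+1})^{1/2}/t_{jn}(u)^k$ is a constant multiple of $(nh^{2(j+k)+1})^{1/2}$. Suppose the assertion fails. Then we can choose $u_l\to\infty$, and $n_l$ increasing fast enough, so that the hypotheses of Theorem 2.1 hold along $n_l$ while its conclusion fails. This is a contradiction. □

**Proof of Corollary 3.1.** For $j+k=2$, the square of $u_n(nh^{2j+1})^{1/2}/t_{jn}^k$ is a constant multiple of $nh^5u_n^2e^{ku_n^2}$, which tends to zero. The case $j=0$, together with $nh\to\infty$, shows that $t_{0n}\to\infty$. Hence $t_{jn}\to\infty$ for all three values of $j$, and Theorem 2.1 applies. □

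For Theorem 3.2 we add to the corridor *up-marks* and *down-marks*. They form independent Poisson processes on the line, each of rate $w$.

A *fall* is a down-mark, or a floor point followed by a lower ceiling point. A *rise* is an up-mark, or a ceiling point followed by a higher floor point. Let $V_0=0$. Let $V_i$ be the first $v$ such that $[V_{i-1},v]$ contains a fall, if $i$ is odd, or a rise, if $i$ is even. Let $M_w(T)$ be the number of $i\ge1$ with $V_i\le T$. This number is finite, because a fall or a rise in $[0,T]$ involves only marks and points with $|y|\le H$, where $H$ is as in the proof of Lemma 2.1.

**Lemma 4.3** *(i) Almost surely there is a strictly passing $f\in C^1[0,T]$ that vanishes near $0$ and $T$, has $f'>0$ at the up-marks and $f'<0$ at the down-marks, and satisfies $S(f')\le M_w(T)+2$.*

*(ii) As $T\to\infty$, $EM_w(T)/T\to\kappa^*(w)$.*

**Proof.** (i) For odd $i$, define a function on $[V_{i-1},V_i)$ as the running maximum of the floor heights since $V_{i-1}$, truncated below at $-H$. For even $i$, use the running minimum of the ceiling heights, truncated above at $H$. By the definition of the $V_i$, this step function passes. It is alternately nondecreasing and nonincreasing, and each mark lies in a piece of its own direction.

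Add a small constant on the nondecreasing pieces and subtract it on the others, so that the function passes strictly. Replace each jump by a smooth monotone transition in a short interval just to its left. Choose these intervals to contain no marks and no points with $|y|\le H+1$. A transition at $V_i$ continues one of the two adjacent directions, so there are at most $M_w(T)$ changes of direction. A small monotone perturbation within each piece makes the slope nonzero at the marks. Finally, monotone transitions to zero near both ends add at most two changes.

(ii) Let $r_v$ be $\exp(-\text{running maximum})$ in the odd phases and $\exp(\text{running minimum})$ in the even phases, now without truncation. This is a Markov process started at $\infty$. From state $r$ it moves as follows.

- It jumps within the phase, with Lebesgue intensity on $(0,r)$.
- It jumps and changes phase, with Lebesgue intensity on $(0,1/r)$.
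- At rate $w$, an opposing mark changes the phase and restarts the process at $\infty$.

The restarts cut the process into independent, identically distributed cycles of mean length $1/w$. Let $E_r$ refer to the process without restarts, and put
$$U(r)=E_r\int_0^\infty e^{-wv}r_v^{-1}\,dv.$$
The expected number of phase changes in a cycle is $1+U(\infty)$.

Let $\phi(r)=1/(r^2+wr+1)$ and $a=w^{-1}\int_0^\infty\phi$. Since $\int_0^{1/r}\phi=\int_r^\infty\phi$, the bounded function $\tilde U=a+\phi$ satisfies
$$
(w+r+1/r)\,\tilde U(r)=1/r+\int_0^r\tilde U+\int_0^{1/r}\tilde U .
$$
This is the resolvent equation for $U$. From a finite state, the process makes finitely many jumps on bounded intervals. Dynkin's formula, with localization and monotone convergence, therefore gives $U=\tilde U$ on $(0,\infty)$. Applying the Markov property at a time $\eta$ and letting $\eta\downarrow0$ gives $U(\infty)=a$. By the renewal–reward theorem, $EM_w(T)/T\to w(1+a)=\kappa^*(w)$. □

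**Proof of Theorem 3.2.** Put $u=\sqrt{2\log(1/h)}$, so that $u_0\sim u_1\sim u$. As in Step 1 above, we may work with Gaussian bands. Write $\vartheta(x)=\theta+(nh)^{-1/2}\gamma(z)$ with $z=x/h$. The constraints become
$$
|\gamma-s_0\xi_0|<u_0s_0,\qquad|\gamma'-s_1\xi_1|<u_1s_1,\tag{4.7}
$$
where $s_0$ and $s_1$ are evaluated at $hz$.

We use the same blocks as before, with $\nu=mTh$ and $f(v)=u_0\gamma(z)/s_0(x_0)$. Let $N_i$ be the minimal count on the $i$th block. Let $\bar N_i$ be the minimal count among curves for which $\gamma$ and $\gamma'$ vanish at both ends of the block. Then
$$\sum_i N_i\le N^*\le\sum_i\bar N_i+m.$$

*One block.* Apply Lemma 4.2 to $j=0,1$, with $w_0=1$ and $w_1=w$. The points of $\Pi_1^+$ and $\Pi_1^-$ with positive height define the up-marks and the down-marks. Let $\gamma$ satisfy (4.7), and let $n$ be large. Near an up-mark there is a point where $\xi_1>u_1$, and hence $\gamma'>0$. A rise formed by two points forces $\gamma'>0$ somewhere between them, by (b). Falls are symmetric. Therefore
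$$\liminf N_i\ge M_w(T)-1.$$

For the upper bound fix $\varepsilon>0$. We now take as marks the points of $\Pi_1^\pm$ above height $-\varepsilon$; their rate is $we^\varepsilon$. Let $f$ be the function of Lemma 4.3(i) for these marks. The corresponding $\gamma$ has slope $O(\nu/u)$. Put $u_1'=u_1-\varepsilon/u_1$, and add to $\gamma$ the function $g$ that vanishes at the left end of the block and has derivative
$$
g'=s_1\{(\xi_1-u_1')_+-(-\xi_1-u_1')_+\}.
$$
Since $|g'-s_1\xi_1|\le u_1's_1$ and $\nu\to0$, the second constraint in (4.7) holds for large $n$. Moreover,
$$E\int|g'|=O(\nu^{-1}u^{-2}e^{-u_1^2/2})=O(u^{-2}).$$
So $g$ changes $f$ by $O_P(1/u)$. As $f$ passes with a positive margin, the first constraint holds with probability tending to one.

The support of $g'$ shrinks to the marks, and there $g'$ has the same sign as $f'$. On the final stretch, where $f=0$, we multiply $g$ by a fixed smooth function of $v$ that decreases from one to zero. This changes the slope by $O_P(\nu/u^2)$ and adds at most one sign change. Hence
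$$P\{\bar N_i\le M_{we^\varepsilon}(T)+3\}\to1.$$

*Domination.* Fix a small $\beta>0$. Call $z$ *high* if one of the four processes $\pm\xi_0,\pm\xi_1$ exceeds $(1-\beta)u$ at $z$, and call that process its *type*. By (4.1), a unit interval contains a high point with probability $h^{(1-\beta)^2+o(1)}$. Consider the following three events.

1. Two high points lie at a distance between $5$ and $h^{-1/2}$. By independence, this has probability at most $h^{-3/2+2(1-\beta)^2+o(1)}$.
2. High points of different types lie within distance 5. By (4.2), this has probability at most $h^{-1+2(1-\beta)^2/(1+\bar r)+o(1)}$.
3. A high point lies within $h^{-1/2}$ of the end of a block. Since $m=h^{-o(1)}$, this has probability at most $h^{-1/2+(1-\beta)^2+o(1)}$.

For small $\beta$, all three probabilities tend to zero. By Rice's formula, we also have $\max|\xi_j|\le u_j+o(u)$ with probability tending to one. We may thus assume that the high points form isolated clusters, each of one type and of diameter at most 5, away from the ends of the blocks.

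The function $\gamma=0$ violates (4.7) only within clusters. Let $J$ be the convex hull of a cluster where it does. Let $\chi$ be smooth and unimodal, equal to one on $J$ and to zero at distance one from $J$, with $|\chi'|\le2$. For type $+\xi_0$, put
$$\gamma=a\chi,\qquad a=1+\max_Js_0(\xi_0-u_0).$$
For type $+\xi_1$, put
$$\gamma'(z)=a\{\chi(z)-\chi(z-10)\},\qquad a=1+\max_Js_1(\xi_1-u_1).$$
For the negative types, reverse the signs.

In each case $\gamma$ has bounded support, repairs the violated inequality, and satisfies $|\gamma|+|\gamma'|=o(u)$. All other inequalities in (4.7) have slack of order $\beta u$ on that support, so they continue to hold. Each such cluster costs at most two sign changes. It also contributes at least two to $R_i$, the sum over $j=0,1$ of the variables in Lemma 4.2(ii). Hence, with probability tending to one, $\bar N_i\le R_i$ for all $i$.

*Summation.* We repeat Step 5 with $Y_i=\min(\bar N_i,R_i)$ and $Y_i'=\min(N_i,Q)$. For every $\eta>0$, with probability tending to one,
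$$
\frac{EM_w(T)-1}{T}-\eta\le\frac{N^*}{t_n}\le\frac{EM_{we^\varepsilon}(T)+4}{T}+\eta .
$$
Now let $T\to\infty$ and use Lemma 4.3(ii). Letting $\varepsilon$ and $\eta$ tend to zero completes the proof. □
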